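# Hyperviscosity from one-step training: the exact rollout error of autoregressive solvers for linear transport on random grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive solvers for partial differential equations (PDEs) either feed predicted sensor values back into the model or, as in GraphDeepONet, advance a latent state. We determine what the first kind computes when it exactly minimizes its one-step population loss. The setting is constant-velocity transport on the $d$-dimensional torus, with a nonresonant time step, $N$ independent uniform sensors, and Gaussian data of covariance $(1-\Delta)^{-m}$ for an integer $m>d/2$. We prove that the rollout follows a modified equation, in which the precision operator $(1-\Delta)^m$ of the data appears as a hyperviscosity. This gives the exact asymptotic error when $N$ and the number of steps $k$ tend to infinity at any relative speed. Until it saturates, the mean square error exceeds that of a linear latent recursion, whose state is no larger, by a factor of order $k^{1-d/(2m)}$. A solver that samples the exact one-step conditional law converges instead to a stochastic PDE driven by white noise. For linear dispersive equations of odd order and almost every time step, we obtain the same error law up to a factor $N^{o(1)}$.

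## 1 Introduction

Graph-based PDE solvers such as MP-PDE (Brandstetter et al., 2022) map values at a set of sensors to later values at the same sensors. Longer forecasts are produced by iterating this map. Cho, Lee and Hwang (2024) proposed GraphDeepONet, which encodes the input once, iterates in latent space, and decodes with a global basis. They expected latent recursion to accumulate less error, and they reported accuracy that was robust on irregular grids.

Their Theorem 3.2 supports this expectation with a transport equation on which recursion on sensor values fails. Its proof, however, places every sensor in one small box, an event of probability exponentially small in the number of sensors. This leaves open what happens on a typical grid: whether information is lost, at which scales, and how quickly.

We answer these questions for the solver at which one-step training aims, namely the exact minimizer of the one-step loss. It has no approximation, sampling or optimization error, and it does not depend on an architecture. For Gaussian data of covariance $(1-\Delta)^{-m}$, with $m>d/2$ an integer, and independent uniform sensors, we prove the following.

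- For constant-velocity transport with a nonresonant time step, the least-squares solver adds the term $-\nu(1-\Delta)^m u$ to the equation. We identify $\nu$, its dependence on temporal bundling, and the asymptotic rollout error including its constant.
- In the same setting, the exact generative solver has the same damping, together with a white-noise forcing. No post-processing of its current state reduces the error by more than a constant factor.
- For real constant-coefficient equations with only odd-order derivatives, and almost every time step, the same growth exponent holds up to a factor $N^{o(1)}$.

In each case, a linear latent recursion keeps the optimal order of error for all time.

## 2 Related work

Evolving a few observations by conditional expectation under an invariant measure is the optimal prediction method of Chorin et al. (1998). The principle that repeated coarse-graining produces dissipation goes back to the Ehrenfests; see Gorban et al. (2001). For transport, our least-squares solver is a semi-Lagrangian scheme with spline interpolation. On a regular grid its modified equation, in the sense of Warming and Hyett (1974), follows by Fourier analysis. A random grid couples all Fourier modes, so that calculation is unavailable.

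Among results on learned solvers, Buitrago Ruiz et al. (2024) construct a linear PDE, observed through its lowest Fourier modes, for which memory has an arbitrarily large effect. Armegioiu (2026) and Liao et al. (2026) give Grönwall-type upper bounds for generative and latent rollouts. Garg et al. (2026) identify the spectral deficit of a direct least-squares forecast with a conditional variance. The closest result is that of Somalwar et al. (2025). For a fixed partially observed linear system, they express the bias of the iterated one-step predictor through powers of the regression matrix. We determine the behavior of such powers when both the dimension and the exponent grow. To our knowledge, no earlier work gives a modified equation or a matching lower bound for this rollout on random grids.

The static recovery rate in Proposition 3.1 is of a classical type (Ritter, 2000) and serves only as a benchmark. Our proofs use the zeros lemma (Narcowich et al., 2005), the projection inequality behind the quantum union bound (Gao, 2015), and the matrix Chernoff inequality (Tropp, 2012). We also borrow the ideas of oscillating test functions (Tartar, 2009) and of localizing spline projections by energy estimates (Owhadi and Scovel, 2019).

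## 3 Autoregressive solvers for time-dependent PDEs on random grids

### 3.1 Problem statement

On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, consider $\partial_tu=\mathcal Lu$. Here $\mathcal L\ne0$ is a real constant-coefficient differential operator containing only derivatives of odd order. The main case is transport,
$$\partial_tu+v\cdot\nabla u=0. \tag{1}$$

Fix an integer $m>d/2$. The initial condition $u^0$ has the centered real Gaussian law $\mu$ with covariance $(1-\Delta)^{-m}$. Its Fourier coefficients therefore have variances
$$\lambda_\xi=(1+|\xi|^2)^{-m},\qquad \xi\in2\pi\mathbb Z^d.$$
The flow preserves $\mu$. The sensor set $X$ consists of $N$ independent uniform points, independent of $u^0$. It is drawn once and used at every step, and the solvers may depend on it.

A solver receives $K$ consecutive frames on $X$, spaced by $\Delta t$, and predicts the next $K$. We allow any fixed $K\ge1$ for (1), and take $K=1$ otherwise. Put
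$$T=e^{K\Delta t\mathcal L},\quad u^k=T^ku^0,\quad h=(KN)^{-1/d},\quad \sigma=kh^{2m},\quad \alpha=1-\frac d{2m}.$$
For transport, let $a=v\Delta t$. The $K$ frames ending with $u^k$ are exactly the values of $u^k$ on
$$Y=X\cup(X+a)\cup\dots\cup(X+(K-1)a).$$
When $K=1$, set $Y=X$.

Let $Pf$ be the interpolant of $f|_Y$ that minimizes $\|(1-\Delta)^{m/2}\,\cdot\,\|_{L^2}$, and let $Q=I-P$. Given $X$, Gaussian conditioning shows that $Pu^0$ is the conditional mean of $u^0$ given $u^0|_Y$, and that $Qu^0$ is independent of these values.

For a prediction $u^k_\bullet$, write $\mathcal E^k_\bullet=\mathbb E\|u^k_\bullet-u^k\|_{L^2}^2$, where the expectation includes the sensors. Unless indicated otherwise, constants $c,C>0$ and those implicit in $\asymp$ depend only on $d,m,K$, and $N$ is large.

### 3.2 Recursion on sensor values

Among all measurable maps $\Phi$, the one-step loss
$$\mathbb E\big[\,|\Phi(u^k|_Y)-u^{k+1}|_Y|^2\;\big|\;X\big]$$
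is minimized by $\Phi(f|_Y)=(TPf)|_Y$. The input has full support, so this is the only continuous minimizer. Iterating it and interpolating the result gives the **least-squares solver**
$$u^k_{\rm det}=(PT)^kPu^0. \tag{2}$$

The **generative solver** samples the next sensor values from their exact conditional law given the present ones. We realize it by drawing a field from $\mu$ conditioned on the present values, advancing that field, and reading the sensors. With independent $\zeta^k\sim\mu$, these fields are
$$u^0_{\rm gen}=Pu^0+Q\zeta^0,\qquad u^{k+1}_{\rm gen}=PTu^k_{\rm gen}+Q\zeta^{k+1}. \tag{3}$$
Given $X$, each $u^k_{\rm gen}$ has law $\mu$. Its conditional mean given $(X,u^0)$ is $u^k_{\rm det}$, so $\mathcal E^k_{\rm det}\le\mathcal E^k_{\rm gen}$.

### 3.3 Recursion in latent space

For comparison, consider a linear encoder, processor and decoder. The encoder stores the Fourier coefficients of $Pu^0$ for which $\lambda_\xi\ge h^{2m}$. These are at most $KN$ real numbers, so the state is no larger than in (2). The processor multiplies each coefficient by its eigenvalue under $T$, and the decoder sums the Fourier series. Call the output $u^k_{\rm lat}$.

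**Proposition 3.1 (Latent benchmark).** *Uniformly in $k\ge0$, we have $\mathcal E^k_{\rm lat}\asymp h^{2m\alpha}$. Every predictor of $u^k$ from $X$ and $u^0|_Y$ has error at least $ch^{2m\alpha}$.*

### 3.4 Theoretical analysis of the rollout

For transport, we exclude time steps that quickly bring the grid back onto itself.

**Assumption 3.2 (Nonresonance).** As $N\to\infty$,
$$h^{-1}\min_{1\le j\le\log^2N}\operatorname{dist}(ja,\mathbb Z^d)\longrightarrow\infty.$$

The shift $a$ may depend on $N$. For fixed $v\neq0$, the assumption holds for almost every fixed $\Delta t$, because the Borel–Cantelli lemma gives $\inf_j j^2\operatorname{dist}(ja,\mathbb Z^d)>0$.

The results involve two constants:
$$\kappa=\lim_{N\to\infty}N^{2m/d}\,\mathbb E\operatorname{Var}\Big(\int_{\mathbb T^d}u^0\;\Big|\;X,\,u^0|_X\Big),\qquad C_*=\frac{|S^{d-1}|\,\Gamma(d/2m)}{(2\pi)^d(2m-d)}. \tag{4}$$
Lemma B.4 shows that the limit exists, lies in $(0,\infty)$, and depends only on $d$ and $m$.

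**Theorem 3.3 (Modified equation of the least-squares solver).** *Consider (1) under Assumption 3.2. Let $u^k_{\rm mod}$ be the solution at time $kK\Delta t$ of*
$$\partial_tw+v\cdot\nabla w=-\nu(1-\Delta)^mw,\qquad w(0)=u^0,\qquad \nu=\frac{\kappa\,(KN)^{-2m/d}}{K\Delta t}.$$
*If $N\to\infty$ and $k\to\infty$ at any relative speed, then*
$$\mathbb E\|u^k_{\rm det}-u^k_{\rm mod}\|_{L^2}^2=o(\mathcal E^k_{\rm mod}),$$
*and*
$$\mathcal E^k_{\rm det}\sim\sum_\xi\lambda_\xi\big(1-e^{-\kappa\sigma/\lambda_\xi}\big)^2\asymp\min(1,\sigma)^\alpha.$$
*If also $\sigma\to0$, then $\mathcal E^k_{\rm det}\sim(2-2^\alpha)\,C_*(\kappa\sigma)^\alpha$.*

Thus $\mathcal E^k_{\rm det}/\mathcal E^k_{\rm lat}\asymp\min(k,h^{-2m})^\alpha$. After $k$ steps, the solver retains only frequencies up to order $h^{-1}k^{-1/(2m)}$. The order of the damping operator is set by the spectrum of the training data. Bundling $K$ frames divides $\nu$ by exactly $K^{1+2m/d}$ and leaves the growth exponent unchanged.

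Sampling restores the correct spectrum at every step. The next theorem shows that it does so by replacing the lost signal with noise.

**Theorem 3.4 (Stochastic limit of the generative solver).** *Consider (1) under Assumption 3.2.*

*(a) If $N,k\to\infty$, then*
$$\mathcal E^k_{\rm gen}\sim2\sum_\xi\lambda_\xi\big(1-e^{-\kappa\sigma/\lambda_\xi}\big),\qquad \inf_\Psi\mathbb E\|\Psi(X,u^k_{\rm gen})-u^k\|_{L^2}^2\sim\sum_\xi\lambda_\xi\big(1-e^{-2\kappa\sigma/\lambda_\xi}\big),$$
*where $\Psi$ ranges over all measurable maps. If also $\sigma\to0$, these quantities are asymptotic to $2C_*(\kappa\sigma)^\alpha$ and $2^\alpha C_*(\kappa\sigma)^\alpha$, respectively.*

*(b) For $\tau>0$, put $k=\lfloor\tau h^{-2m}\rfloor$. As $N\to\infty$, the $L^2(\mathbb T^d)$-valued process $\tau\mapsto T^{-k}u^k_{\rm gen}$ converges in finite-dimensional distributions, jointly with $u^0$, to the solution of*
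$$dw=-\kappa(1-\Delta)^mw\,d\tau+\sqrt{2\kappa}\,d\mathcal W,\qquad w(0)=u^0.$$
*Here $\mathcal W$ is a cylindrical Wiener process on $L^2(\mathbb T^d)$, independent of $u^0$.*

The growth exponent also holds beyond transport, for example for the linear Korteweg–de Vries equation.

**Theorem 3.5 (Error growth for dispersive equations).** *Let $\mathcal L$ be as in Section 3.1, and let $K=1$. For almost every $\Delta t>0$ and every $\varepsilon>0$, there is $N_0$ such that, for all $N\ge N_0$ and $k\ge1$,*
$$N^{-\varepsilon}\min(1,\sigma)^\alpha\le\mathcal E^k_{\rm det}\le\mathcal E^k_{\rm gen}\le C\min(1,\sigma)^\alpha.$$
*Moreover, if $k\ge N^{2m/d+\varepsilon}$, then the time-averaged error is asymptotically at least that of predicting zero:*
$$\liminf_{N\to\infty}\frac1k\sum_{j<k}\mathcal E^j_{\rm det}\ge\mathbb E\|u^0\|_{L^2}^2.$$

The difficulty in Theorem 3.3 is that the same grid is reused arbitrarily often. In a moving frame, a bounded number of successive grids look locally independent, but this fails over a long rollout. We therefore sum the whole rollout into a resolvent and test it against functions that involve only boundedly many grids. One family of tests determines its component along a Fourier mode. A second shows that the dissipation leaves no energy for any other component. The proofs are in Appendix B.

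## 4 Explicit examples

**The case $d=m=K=1$.** In units of $h$, the gaps between sensors converge, with all moments, to an exponential variable $\ell$ of mean one. The function $G$ of Lemma B.4, for $\xi=0$, solves $(h^2-\partial_x^2)G=1$ on each gap and vanishes at its ends. Hence $\kappa=\mathbb E\ell^3/12=1/2$. Under Assumption 3.2 and for $1\ll k\ll N^2$,
$$\mathcal E^k_{\rm det}\sim\frac{\sqrt2-1}{N}\sqrt{\frac k\pi},\qquad \mathcal E^k_{\rm gen}\sim\frac1N\sqrt{\frac{2k}\pi},\qquad \mathcal E^k_{\rm lat}\asymp\frac1N.$$

**Comparison with a regular grid.** Let $d=K=1$, with $m$ arbitrary. For $\xi=0$, the variational characterization of $G$ gives $\|G\|^2\ge2\operatorname{av}\varphi-\|\varphi\|^2$ for every real $\varphi$ vanishing on the sensors. Taking $\varphi=x^m(\ell-x)^m/(2m)!$ on each gap yields
$$\kappa\ge\frac{(m!)^2\,\mathbb E\ell^{2m+1}}{(2m)!\,(2m+1)!}=\binom{2m}m^{-1}.$$

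On a regular grid, the interpolant of a fixed Fourier mode is an eigenvector of $PT$. Up to the exact phase, its eigenvalue is the average of $e^{-2\pi inNa}$ over $n\in\mathbb Z$ with weights $\lambda_{\xi+2\pi nN}$. The corresponding damping constant is therefore
$$\kappa_{\rm reg}=\sum_{n\ne0}\frac{1-\cos(2\pi nNa)}{(2\pi n)^{2m}}<\frac7{(2\pi)^{2m}}.$$
Random sensor placement thus increases the hyperviscosity by a factor of at least $\pi^{2m}/7$.

## 5 Conclusion and discussion

For Gaussian transport on a typical irregular grid, perfect one-step training produces a solver for a different equation. The added term is a multiple of the precision operator of the data. A latent recursion avoids this loss without a larger state, which gives a quantitative form of the advantage anticipated by Cho et al. (2024).

The theorems concern exact one-step population optima. They are not lower bounds for every map on sensor values, and they do not cover unrolled training or noise injection. The latent benchmark is a linear model, and we make no claim about training a particular graph network to reach it. The exact constant for dispersive equations and the extension to nonlinear equations remain open.

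## A Notations

We dilate space by $1/h$, so the torus has volume $KN$ and $Y$ has density one. Sets and functions are extended periodically to $\mathbb R^d$. Functions are complex-valued, and inner products are conjugate-linear in the first argument.

| Notation | Meaning |
|---|---|
| $\operatorname{av}$, $B_S$ | average over the torus; ball of radius $S$ about $0$ |
| $\lvert f\rvert_m^2$ | $\sum_{j\le m}\lvert\nabla^jf\rvert^2$, evaluated pointwise |
| $Df$ | $\big(\binom mj^{1/2}h^{m-j}\nabla^jf\big)_{0\le j\le m}$ |
| $\langle f,g\rangle$, $\lVert f\rVert$ | $\operatorname{av}(D\bar f\cdot Dg)=\operatorname{av}(\bar f(h^2-\Delta)^mg)$ and its norm |
| $\lVert f\rVert_0^2$ | $\operatorname{av}\lvert f\rvert^2$ |
| $e=e_\xi$ | the mode $e^{ih\xi\cdot x}$ |
| $\gamma=\gamma_\xi$, $\hat e$ | $\gamma=\lVert e\rVert^2=h^{2m}/\lambda_\xi$ and $\hat e=e/\sqrt\gamma$ |
| $z=z_\xi$, $W$ | $Te=ze$ and $W=zT^{-1}$ |
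| $V$ | the range of $P$ |
| $G$ | $Qe/\gamma$ |
| $\psi_k$, $\psi_k^-$ | $(PW)^kP\hat e$ and $(PW^{-1})^kP\hat e$ |

For $\langle\cdot,\cdot\rangle$, the operator $W$ is unitary and fixes $e$. The operator $P$ is an orthogonal projection, and $V^\perp$ consists of the functions vanishing on $Y$.

## B Details on the rollout error

### B.1 Reduction to one Fourier mode

Fix $X$. The map $\mathcal I(f)=\sum_\xi\langle f,\hat e_\xi\rangle\lambda_\xi^{-1/2}\widehat{u^0}(\xi)$ is a conjugate-linear isometry into $L^2(\mu)$. Let $A=(PT)^kP$. The Fourier series of $u^0$ converges in mean square at each point of $Y$, so
$$\lambda_\xi^{-1/2}\widehat{Au^0}(\xi)=\mathcal I(A^*\hat e)=z^k\mathcal I(\psi_k).$$
Together with the properties of (3), this gives
$$\mathcal E^k_{\rm det}=\sum_\xi\lambda_\xi\,\mathbb E\|\psi_k-\hat e\|^2,\qquad \mathcal E^k_{\rm gen}=2\sum_\xi\lambda_\xi\,\mathbb E\big(1-\operatorname{Re}\langle\hat e,\psi_k\rangle\big), \tag{5}$$
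$$\mathbb E\|u^k_{\rm det}-u^k_{\rm mod}\|^2_{L^2}=\sum_\xi\lambda_\xi\,\mathbb E\|\psi_k-e^{-\kappa\gamma k}\hat e\|^2. \tag{6}$$

Given $X$, the fields $u^k$ and $u^k_{\rm gen}$ are jointly Gaussian, and the standardized Fourier coefficients of each are orthonormal. The correlation between coefficient $\xi$ of the first and coefficient $\xi'$ of the second has modulus $|\langle\hat e_{\xi'},A\hat e_\xi\rangle|$. Since $\|A\hat e\|=\|\psi^-_k\|$,
$$\inf_\Psi\mathbb E\|\Psi(X,u^k_{\rm gen})-u^k\|^2_{L^2}=\sum_\xi\lambda_\xi\,\mathbb E\big(1-\|\psi_k^-\|^2\big). \tag{7}$$

The following lemma is a form of the inequality of Gao (2015).

**Lemma B.1.** *Let $\beta=1-\operatorname{Re}\langle\hat e,\psi_k\rangle$. Then*
$$\|\psi_k-\hat e\|^2+(1-\|\psi_k\|^2)=2\beta\le4(k+1)\|Q\hat e\|^2.$$
*The same holds for $\psi_k^-$.*

*Proof.* The identity follows by expanding the square. Put $P_j=W^jPW^{-j}$ and $Q_j=I-P_j$. Then $\psi_k=P_0\cdots P_k\hat e$ and $\|Q_j\hat e\|=\|Q\hat e\|$. The vectors $d_j=Q_jP_{j+1}\cdots P_k\hat e$, for $0\le j\le k$, sum to $\hat e-\psi_k$, and $\sum_j\|d_j\|^2=1-\|\psi_k\|^2\le2\beta$. Hence
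$$\beta\le\sum_j\|Q_j\hat e\|\,\|d_j\|\le\|Q\hat e\|\sqrt{2(k+1)\beta}.\qquad\square$$

### B.2 Local estimates on a random grid

We use the zeros lemma (Narcowich et al., 2005) in the following form. There are $\delta_0,C>0$, depending only on $d$ and $m>d/2$, with this property. If $B$ is a ball of radius $\rho$, $w\in H^m(B)$, and every point of $B$ is within $\delta_0\rho$ of a zero of $w$ in $B$, then
$$\sum_{j\le m}\rho^{2(j-m)}\int_B|\nabla^jw|^2\le C\int_B|\nabla^mw|^2. \tag{8}$$

Let $\delta=\delta(d,m)>0$ be a small constant, fixed in the next proof. Let $R(Y)$ be the least $R\ge1/\delta$ such that $\operatorname{dist}(x,Y)\le\delta^2(R+|x|)$ for all $x\in\mathbb R^d$. We have $\mathbb P(\operatorname{dist}(x,Y)>t)\le e^{-ct^d}$. A union bound over $x\in\mathbb Z^d$ therefore bounds every moment of $R(Y)$, uniformly in $N$.

Say that $w$ *solves the grid problem with sources* $F=(F_0,\dots,F_m)$ if $w|_Y=0$ and
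$$\int D\bar\varphi\cdot Dw=\sum_{j\le m}\int\nabla^j\bar\varphi\cdot F_j \tag{9}$$
for every compactly supported $\varphi\in H^m(\mathbb R^d)$ vanishing on $Y$. Periodizing $\varphi$ gives two examples:

- $Qf$ solves it with $F_j=\binom mjh^{2(m-j)}\nabla^jf$.
- $G$ solves it with $F_0=e$ and all other sources zero.

**Lemma B.2.** *Let $0\le h\le1$, and let $w\in H^m_{\rm loc}$ be a periodic or compactly supported solution of the grid problem. Then*
$$\int_{B_1}|w|_m^2\le CR(Y)^C\int(1+|x|)^{-d-1}|F|^2.$$

*Proof.* We may assume that the right side is finite. Put
$$R=R(Y),\qquad\rho(x)=\delta(R+|x|)\ge1,\qquad\omega(x)=(R^2+|x|^2)^{-(2m+d+1)/2}.$$
Then $|\nabla^j\omega|\le C\delta\,\omega\rho^{-j}$ for $1\le j\le m$.

Every point of $B(x,\rho(x))$ is within $5\delta\rho(x)$ of a point of $Y$ in that ball, so (8) applies when $\delta$ is small. On such a ball, $\rho$ and $\omega$ vary by bounded factors. Summing over a cover by these balls with bounded overlap gives
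$$\sum_{j\le m}\int\omega\rho^{2(j-m)}|\nabla^jw|^2\le CE,\qquad E:=\int\omega|Dw|^2, \tag{10}$$
with $C$ independent of $\delta$.

Use $\varphi=\omega w$ in (9), which is allowed after cutting off at infinity and passing to the limit. For $i<j\le m$, we have $h^{m-j}\rho^{i-j}\le h^{m-i}+\rho^{i-m}$. Leibniz's rule therefore gives
$$|D(\omega w)-\omega Dw|\le C\delta\omega\Big(|Dw|+\sum_{i\le m}\rho^{i-m}|\nabla^iw|\Big).$$
By (10), the real part of the left side of (9) is at least $(1-C\delta)E$. Fix $\delta$ so that this is at least $E/2$. Again by (10), the right side of (9) has modulus at most $C(E\int\omega\rho^{2m}|F|^2)^{1/2}$. Thus $E\le C\int(1+|x|)^{-d-1}|F|^2$. Restricting the left side of (10) to $B_1$ finishes the proof. $\square$

Call a family of random functions *tame* if every moment of $\|f\|_{H^m(B(x,1))}$ is bounded uniformly in $x$ and over the family. Call two sequences of random functions *locally close* if their difference tends to zero in probability in $H^m$ of every fixed ball. For sources, use the same terms with $L^2$ in place of $H^m$.

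**Lemma B.3.** *(a) If $f$ is tame, possibly depending on $Y$, then $Qf$ and $Pf$ are tame. The functions $G$ are tame, uniformly in $N$ and $\xi$.*

*(b) Let $w,w'$ be tame sequences of solutions for grids $Y,Y'$, with $h,h'\to0$ and with tame, locally close sources. Suppose that, on each fixed ball, $Y=Y'$ with probability tending to one. Then $w$ and $w'$ are locally close.*

*Proof.* For (a), apply Lemma B.2 centered at an arbitrary point. The claim follows from Hölder's and Minkowski's inequalities and the moment bounds for $R(Y)$.

For (b), fix $S\ge1$. Take a cutoff $\theta$ equal to one on $B_S$ and supported in $B_{S+1}$, with derivatives bounded independently of $S$. Suppose $Y=Y'$ on $B_{S+2}$, and test both equations with $\theta\varphi$. This shows that $\theta(w-w')$ solves the grid problem for $Y$ with parameter $h=0$, and with sources bounded by
$$C\big(|F-F'|+h|w|_m+h'|w'|_m\big)\mathbf 1_{B_{S+1}}+C|w-w'|_m\mathbf 1_{B_{S+1}\setminus B_S}.$$
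In the integral of Lemma B.2, the first term contributes a quantity tending to zero in probability. The second contributes a quantity of expectation $O(S^{-2})$. Since $R(Y)$ is tight, letting $S\to\infty$ proves the claim on $B_1$. The argument applies at every center. $\square$

Fix $\rho_0$ with $|B_{3\rho_0}|=1/8$. Let $\chi$ be the indicator of $\{\operatorname{dist}(\cdot,Y)\le\rho_0\}$, convolved with a fixed smooth probability density supported in $B_{\rho_0}$. Then $0\le\chi\le1$ and $\chi=1$ on $Y$. Moreover, $\chi$ is supported within $2\rho_0$ of $Y$, each of its derivatives is bounded deterministically, and $\operatorname{av}\chi\le1/8$.

Translating the sensors translates $G$ and multiplies it by a constant phase. The same holds for the test functions built from $G$ in Section B.3. Their expected squared norms can therefore be computed by averaging over $B_1$ instead of the torus. We refer to this as *stationarity*.

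**Lemma B.4.** *(a) We have $\mathbb E\|Q\hat e\|^2\asymp\min(1,\gamma)$.*

*(b) For deterministic $f\in H^m$, we have $\mathbb E\|Qf\|_0^2\le C\,\mathbb E\|Qf\|^2$.*

*(c) Put $\kappa_{N,\xi}=\mathbb E\|G\|^2$. Then $\mathbb EG=\kappa_{N,\xi}e$. As $\gamma\to0$, the numbers $\kappa_{N,\xi}$ converge to a limit in $(0,\infty)$, which is the constant $\kappa$ in (4).*

*Proof.* Since $Q\hat e=\sqrt\gamma\,G$, tameness and stationarity give $\mathbb E(\|Q\hat e\|^2+\|Q\hat e\|_0^2)\le C\gamma$. The functions $\hat e$ with $\gamma\ge1$ are tame, so the same expectation is also at most $C$.

The function $\varphi=(1-\chi)e$ vanishes on $Y$. It satisfies $\langle\hat e,\varphi\rangle\ge\frac78\sqrt\gamma$ and $\|\varphi\|^2\le C\max(1,\gamma)$. Hence $\|Q\hat e\|^2\ge c\min(1,\gamma)$. This proves (a), and it proves (b) for Fourier modes. By translation invariance, both quadratic forms in (b) are diagonal in the Fourier basis, so (b) follows.

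For the same reason, $\mathbb EQ$ is a Fourier multiplier. Its symbol is $\mathbb E\|Q\hat e\|^2=\gamma\kappa_{N,\xi}$, which gives the formula for $\mathbb EG$.

Take any two sequences with $\gamma\to0$, possibly with different fixed values of $K$. Along each, $h\to0$ and $e\to1$ locally. On bounded sets, $Y$ converges in total variation to a Poisson process of intensity one. For $K>1$, this uses Assumption 3.2: the $K$ translates of a fixed ball are eventually disjoint, and $X$ restricted to them converges to independent Poisson processes of intensity $1/K$.

We may therefore couple the two grids to agree, with probability tending to one, on balls whose radii grow slowly to infinity. By Lemma B.3 and stationarity, the difference of the two values of $\kappa_{N,\xi}$ tends to zero. So there is a common limit, which is positive and finite by (a). For $K=1$ and $\xi=0$, Section B.1 identifies the conditional variance in (4) with $\|Q\hat e\|^2=N^{-2m/d}\|G\|^2$. $\square$

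### B.3 Test functions involving finitely many steps

In Sections B.3 and B.4, we consider transport under Assumption 3.2. Limits are taken along an arbitrary sequence of pairs $(N,\xi)$ with $\gamma\to0$. This forces $N\to\infty$, because $\gamma\ge h^{2m}$.

Now $W$ is a translation times a phase. Thus $P_j=W^jPW^{-j}$ is the interpolation projection for a translate $Y_j$ of $Y$. Let $\chi_j$ be the corresponding cutoff. Define
$$b=G-\kappa_{N,\xi}e,\qquad f_j=(PW)^jb,\qquad M_n=\frac1n\sum_{j=1}^nf_j,\qquad t_n=b-\sum_{j=0}^{n-1}QWf_j.$$
With $b_j=Q_je/\gamma-\kappa_{N,\xi}e=W^jb$, we have
$$f_j=P_0\cdots P_{j-1}b_j,\qquad QWf_j=Q_0P_1\cdots P_jb_{j+1}. \tag{11}$$
Everything in Sections B.3 and B.4 also holds, with the same proof, when $W$ and $W^{-1}$ are exchanged.

**Lemma B.5.** *For fixed $n\ge1$ and $i\ge0$,*
$$\limsup\mathbb E\|t_n\|^2\le2\kappa,\qquad \limsup\mathbb E\|\chi_{-i}\cdots\chi_0M_n\|^2\le\frac{C(1+i)^{2m}8^{-i}}n.$$

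*Proof. Step 1: replacement by independent grids.* The restrictions of $Y_{-i},\dots,Y_n$ to a fixed ball are determined by $X$ on finitely many translates of that ball. These translates are eventually disjoint by Assumption 3.2. The restrictions therefore converge jointly, in total variation, to independent Poisson processes of intensity one. So do the restrictions of independent copies of $Y$.

Couple the two families of grids as in Lemma B.4, and use the right sides of (11) to define the test functions for the independent copies. By repeated use of Lemma B.3, corresponding functions are tame and locally close. Stationarity holds for each family. Hence corresponding expected squared norms differ by $o(1)$, and we may assume that the $Y_j$ are independent.

*Step 2: orthogonality.* The function $b_j$ depends only on $Y_j$ and has mean zero. By (11), $f_j$ depends only on $Y_0,\dots,Y_j$ and has conditional mean zero given $Y_0,\dots,Y_{j-1}$. Thus the $f_j$ are martingale differences, and so are the successive terms of $t_n$.

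Put $\tilde f_j=P_1\cdots P_jb_{j+1}$. It has the law of $f_j$, is independent of $Y_0$, and satisfies $f_{j+1}=P_0\tilde f_j$. Consequently
$$\mathbb E\|Q_0\tilde f_j\|^2=\mathbb E\|f_j\|^2-\mathbb E\|f_{j+1}\|^2. \tag{12}$$
Orthogonality and telescoping give $\mathbb E\|t_n\|^2\le2\,\mathbb E\|b\|^2\le2\kappa_{N,\xi}$.

*Step 3: an $L^2$ bound.* The multiplier $\mathbb EQ_0$ is nonnegative on $L^2$. Condition on $\tilde f_j$, expand $\|\tilde f_j-Q_0\tilde f_j\|_0^2$, and apply Lemma B.4(b). This gives
$$\mathbb E\|f_{j+1}\|_0^2\le\mathbb E\|f_j\|_0^2+C\,\mathbb E\|Q_0\tilde f_j\|^2.$$
By (12), $\mathbb E\|f_j\|_0^2\le C$ uniformly in $j$. Also $\|f_j\|\le\|b\|$ and $\operatorname{av}|f|_m^2\le C(\|f\|^2+\|f\|_0^2)$. Orthogonality now yields $\mathbb E\operatorname{av}|M_n|_m^2\le C/n$.

*Step 4: the cutoffs.* Let $S_i$ be the set of points within $2\rho_0$ of each of $Y_{-1},\dots,Y_{-i}$. Leibniz's rule gives
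$$\|\chi_{-i}\cdots\chi_0M_n\|^2\le C(1+i)^{2m}\operatorname{av}\big(\mathbf 1_{S_i}|M_n|_m^2\big). \tag{13}$$
The set $S_i$ is independent of $M_n$ and contains a given point with probability at most $8^{-i}$. This proves the second bound. $\square$

We return to the actual grids $Y_j$. In the next lemma, $y$ may depend on the entire grid in any way.

**Lemma B.6.** *Let $y\in V$ be random, with $\|y\|\le\gamma^{-1/2}$ and $\|Wy-y\|\le C$ almost surely. For each fixed $n$,*
$$\limsup\mathbb E|\langle M_n,y\rangle|\le Cn^{-1/2}.$$

*Proof.* Define $g_0=\chi M_n$ and $g_{i+1}=\chi Wg_i$. Then $g_i=W^i(\chi_{-i}\cdots\chi_0M_n)$. Since $y\in V$, multiplication by $\chi$ does not change a pairing with $y$. Thus $\langle M_n,y\rangle=\langle g_0,y\rangle$ and
$$\langle g_i-g_{i+1},y\rangle=\langle Wg_i,Wy-y\rangle.$$
With $J=\lfloor\log^{3/2}N\rfloor$, it follows that
$$|\langle M_n,y\rangle|\le C\sum_{i<J}\|g_i\|+\gamma^{-1/2}\|g_J\|. \tag{14}$$

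We need a summable bound valid for all $i\le J$. Cover $B_1$ by a bounded number of balls of radius $\rho_0$. If $S_i$ meets one of them, then each of $Y_{-1},\dots,Y_{-i}$ has a point within $3\rho_0$ of its center. This requires a sensor in each of $i$ sets, each a union of $K$ balls of volume $1/8$.

For large $N$, these sets are disjoint by Assumption 3.2. A given sensor lies in a given set with probability $1/(8N)$. A union bound over choices of distinct sensors gives $\mathbb P(S_i\cap B_1\ne\emptyset)\le C8^{-i}$.

The deterministic inequality (13), stationarity, tameness of $M_n$, and the Cauchy–Schwarz inequality now give
$$\mathbb E\|g_i\|^2\le C_n(1+i)^{2m}8^{-i/2}\qquad(i\le J).$$
Since $\gamma\ge h^{2m}$, the last term of (14) tends to zero in mean. The same bound lets us pass the upper limit through the sum. Lemma B.5 bounds the result by $Cn^{-1/2}\sum_i(1+i)^m8^{-i/2}$. $\square$

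### B.4 Homogenization of one mode

**Theorem B.7.** *For transport under Assumption 3.2, as $\gamma\to0$,*
$$\mathbb E\sup_{k\ge0}\|\psi_k-e^{-\kappa\gamma k}\hat e\|^2\longrightarrow0.$$
*The same holds for $\psi_k^-$.*

*Proof.* For scalar random variables, $o(1)$ denotes convergence to zero in mean. Define
$$y=\sum_{k\ge0}(1-\gamma)^k(PW)^kPe\in V,\qquad r=QWy,\qquad s=\langle e,y\rangle.$$
Then $\|y\|\le\gamma^{-1/2}$ and $|s|\le1$. Also,
$$y=Pe+(1-\gamma)PWy,\qquad Wy-y=r+(\gamma PWy-Pe). \tag{15}$$
The last bracket has norm at most $2\sqrt\gamma$.

*Step 1: three identities.* The first equation in (15) gives $(1-\gamma)^2(\|y\|^2-\|r\|^2)=\|y-Pe\|^2$. Expanding,
$$\|r\|^2=2\operatorname{Re}s-2\gamma\|y\|^2+O(\gamma). \tag{16}$$
Hence $\|r\|$ and $\|W^{\pm1}y-y\|$ are bounded deterministically. Lemma B.6 therefore applies to $y$ in both time directions.

Pair the second equation in (15) with $e$. The left side vanishes, while
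$$\langle e,r\rangle=\gamma\langle G,r\rangle,\qquad \langle e,PWy\rangle=s-\langle e,r\rangle,\qquad\|Pe\|^2=\gamma-\gamma^2\|G\|^2.$$
We obtain $(1-\gamma)\langle G,r\rangle=1-s-\gamma\|G\|^2$. Since $G\perp y$ and $\|e\|\to0$,
$$\langle b,r\rangle=1-s+o(1),\qquad\langle b,y\rangle=-\kappa s+o(1). \tag{17}$$
Finally, whenever $\mathbb E\|f\|$ is bounded, (15) gives
$$\langle f,r\rangle=\langle W^{-1}f-f,y\rangle+o(1). \tag{18}$$

*Step 2: backward tests determine $s$.* Let $f_j^-=(PW^{-1})^jb$. Since $y\in V$, equation (18) reads
$$\langle f^-_{j+1}-f^-_j,y\rangle=\langle f_j^-,r\rangle+o(1).$$
For $j\ge1$, we have $f_j^-\in V$, so $f_j^-\perp r$. Using (17) at $j=0$, we get for every fixed $j\ge1$
$$\langle f_j^-,y\rangle=1-(1+\kappa)s+o(1).$$
Average over $1\le j\le n$, apply Lemma B.6 for $W^{-1}$, and let $n\to\infty$. This yields
$$s=s_*+o(1),\qquad s_*=\frac1{1+\kappa}. \tag{19}$$

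*Step 3: forward tests bound the dissipation from below.* Taking $f=Wf_j$ in (18) gives
$$\langle QWf_j,r\rangle=\langle f_j-f_{j+1},y\rangle+o(1).$$
Sum over $j<n$ and use (17) and (19):
$$\langle t_n,r\rangle=\langle b,r\rangle-\langle b,y\rangle+\langle f_n,y\rangle+o(1)=2\kappa s_*+\langle f_n,y\rangle+o(1).$$
Average these identities over the indices $1,\dots,n$. Lemmas B.5 and B.6 and the Cauchy–Schwarz inequality give
$$2\kappa s_*-Cn^{-1/2}\le\sqrt{2\kappa}\,\liminf(\mathbb E\|r\|^2)^{1/2}.$$
Therefore $\liminf\mathbb E\|r\|^2\ge2\kappa s_*^2$. Inserting this into (16),
$$\limsup\mathbb E\,\gamma\|y\|^2\le s_*-\kappa s_*^2=s_*^2. \tag{20}$$

*Step 4: an approximate eigenvector.* Put $\phi=\sqrt\gamma\,y/s_*\in V$ and $\epsilon=\|\phi-\hat e\|$. Since $\langle\hat e,\phi\rangle=s/s_*$, equations (19) and (20) give $\mathbb E\epsilon^2\to0$. Also $\|\phi-P\hat e\|\le\epsilon$. The first equation in (15) becomes
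$$(1-\gamma)PW\phi=\big(1-(1+\kappa)\gamma\big)\phi+(1+\kappa)\gamma(\phi-P\hat e).$$
Thus $\|PW\phi-e^{-\kappa\gamma}\phi\|\le C\gamma(\epsilon+\gamma)$. Because $PW$ is a contraction, for every $k$,
$$\|(PW)^k\phi-e^{-\kappa\gamma k}\phi\|\le C\gamma(\epsilon+\gamma)\sum_{j\ge0}e^{-\kappa\gamma j}\le C(\epsilon+\gamma).$$
Replacing $\phi$ by $P\hat e$ in the first term and by $\hat e$ in the second costs at most $2\epsilon$. $\square$

### B.5 Proofs of Proposition 3.1 and Theorem 3.3

Counting lattice points gives, for $t>0$,
$$\sum_\xi\min(t,\lambda_\xi)\asymp\sum_{\lambda_\xi\le t}\lambda_\xi\asymp\min(1,t)^\alpha. \tag{21}$$

The optimal predictor of $u^k$ from $X$ and $u^0|_Y$ is $T^kPu^0$. Its error is $\sum_\xi\lambda_\xi\mathbb E\|Q\hat e\|^2$, which is of order $h^{2m\alpha}$ by Lemma B.4(a) and (21). Discarding the modes with $\lambda_\xi<h^{2m}$ adds at most $Ch^{2m\alpha}$. This proves Proposition 3.1.

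For Theorem 3.3, we use the following summation principle. Suppose that numbers $q_\xi$, depending on $N$ and $k\ge1$, satisfy $|q_\xi|\le C\min(1,k\gamma_\xi)$. Suppose also that they tend to zero as $\gamma_\xi\to0$, uniformly in $k$. Then, as $N,k\to\infty$,
$$\sum_\xi\lambda_\xi|q_\xi|=o\big(\min(1,\sigma)^\alpha\big). \tag{22}$$

To see this, fix $\varepsilon\in(0,1)$ and choose $\gamma_0$ so that $|q_\xi|\le\varepsilon$ whenever $\gamma_\xi\le\gamma_0$. By (21), these modes contribute at most
$$\sum_\xi\min(C\sigma,\varepsilon\lambda_\xi)\le C\varepsilon^{1-\alpha}\min(1,\sigma)^\alpha.$$
The remaining modes contribute at most $C(h^{2m}/\gamma_0)^\alpha$. This is negligible, because $\min(1,\sigma)/h^{2m}=\min(h^{-2m},k)\to\infty$. Letting $\varepsilon\to0$ proves (22).

By Lemma B.1, Lemma B.4(a) and Theorem B.7, the principle applies to (6). Moreover, by (21),
$$\mathcal E^k_{\rm mod}=\sum_\xi\lambda_\xi(1-e^{-\kappa\sigma/\lambda_\xi})^2\asymp\min(1,\sigma)^\alpha.$$
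This proves the first assertion, and the triangle inequality gives $\mathcal E^k_{\rm det}\sim\mathcal E^k_{\rm mod}$.

Finally, convergence of Riemann sums gives, as $t\to0$,
$$\sum_\xi\lambda_\xi(1-e^{-t/\lambda_\xi})\sim\frac{t^\alpha}{(2\pi)^d}\int_{\mathbb R^d}\frac{1-e^{-|x|^{2m}}}{|x|^{2m}}\,dx=C_*t^\alpha. \tag{23}$$
The identity $(1-e^{-x})^2=2(1-e^{-x})-(1-e^{-2x})$ yields the stated constant. $\square$

### B.6 Proof of Theorem 3.4

Apply (22) to each of
$$q_\xi=\mathbb E\operatorname{Re}\langle\hat e,\psi_k\rangle-e^{-\kappa\gamma k},\qquad q_\xi=\mathbb E\|\psi^-_k\|^2-e^{-2\kappa\gamma k}.$$
Its hypotheses again follow from Lemma B.1, Lemma B.4(a) and Theorem B.7. Equations (5), (7), (21) and (23) then prove (a).

For (b), condition on $X$. The fields $u^0$ and $T^{-k}u^k_{\rm gen}$ are centered and jointly Gaussian, and each has law $\mu$. By (3), the conditional mean of $u^{j+n}_{\rm gen}$ given $u^j_{\rm gen}$ is $(PT)^nu^j_{\rm gen}$. For $n\ge1$,
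$$\big((PT)^n\big)^*\hat e=\bar z^{\,n}W\psi_{n-1}.$$

Consider the standardized coefficients $\xi,\xi'$ of the comoving process at times $\tau,\tau'$. By Theorem B.7 and $W\hat e=\hat e$, their covariance converges in probability to
$$\mathbf 1_{\{\xi=\xi'\}}\exp\big(-\kappa|\tau-\tau'|/\lambda_\xi\big).$$
Section B.1 gives the same formula with $u^0$ at time zero. These are the covariances of the stated stochastic PDE. Since the fields are real, they determine the joint law of any finite set of coefficients, and those laws converge. Each field has law $\mu$, which gives tightness in $L^2(\mathbb T^d)$ and completes the proof. $\square$

### B.7 Proof of Theorem 3.5

Here $K=1$, so Lemmas B.1–B.4 need no nonresonance assumption. The upper bound follows from (5), Lemma B.1, Lemma B.4(a) and (21).

For the lower bounds, fix a rational $0<\eta<1/(4d)$ and put
$$\vartheta=N^{-\eta},\qquad L=N^{\eta/(8d)},\qquad n=\lceil\vartheta^{-3}\rceil.$$
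For a mode $\xi$ with $\gamma\le1$, define
$$\Lambda=\{\xi':h|\xi'|\le L,\ |z_{\xi'}-z_\xi|\le\vartheta\}.$$

*Step 1: few modes are resonant.* We claim that, for almost every $\Delta t$, we have $|\Lambda|=O(N^{1-\eta/8})$ uniformly in $\xi$. Constants in this step may depend on $\mathcal L$ and on a bounded interval containing $\Delta t$.

Write $z_\xi=e^{i\Delta t\,\Omega(\xi)}$, where $\Omega$ is a nonconstant real polynomial. Choose an integer direction on which its top homogeneous part is nonzero. On every lattice line in that direction, $\Omega$ has the same positive degree and the same leading coefficient. It therefore takes values in an interval of length two at only boundedly many points of the line.

Hence, among pairs of modes in a ball of radius $\varrho\ge1$, only $O(\varrho^{2d-1})$ satisfy $|\Omega(\xi')-\Omega(\xi'')|\le1$. For every other pair, the time steps with $|z_{\xi'}-z_{\xi''}|\le2\vartheta$ have measure $O(\vartheta)$.

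Let $N$ be a power of two and take $\varrho=(2N)^{1/d+\eta/(8d)}$. The number of pairs in this ball with $|z_{\xi'}-z_{\xi''}|\le2\vartheta$ has integral $O(\varrho^{2d}\vartheta)$ over $\Delta t$. By Markov's inequality and Borel–Cantelli, for almost every $\Delta t$ it is eventually at most $\varrho^{2d}\vartheta^{1/2}$. This number bounds $|\Lambda|^2$ for every number of sensors between $N$ and $2N$, which proves the claim.

*Step 2: a function invisible to the sensors.* Let $\Pi$ be the Fourier projection onto $\Lambda$. On its range, equipped with $\|\cdot\|_0$, consider the operators $Z_x=\Pi\mathbf 1_{B(x,3\rho_0)}\Pi$ for $x\in X$. They are independent and positive semidefinite, with mean $I/(8N)$ and trace $|\Lambda|/(8N)$.

We use the following case of Tropp (2012, Theorem 1.1). If independent positive semidefinite $p\times p$ matrices have norms at most $b_0$, and their sum has mean $m_0I$, then the norm of the sum exceeds $2m_0$ with probability at most $p\exp(-m_0/(3b_0))$.

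Since $0\le\Pi\chi\Pi\le\sum_xZ_x$, the event $\|\Pi\chi\Pi\|_{L^2\to L^2}\le1/4$ has probability tending to one, uniformly in $\xi$. On this event, solve $w=e+\Pi\chi w$ in the range of $\Pi$. Derivatives commute with $\Pi$, the derivatives of $\chi$ are bounded, and $h|\xi|\le1$. Differentiating the equation and using induction therefore gives $\|\nabla^jw\|_0\le C_j$ for every $j$.

Thus $g=(1-\chi)w$ satisfies
$$g|_X=0,\qquad\Pi g=e,\qquad\|\nabla^jg\|_0\le C_j\quad\text{for all }j.$$

Let $U=((I+W)/2)^n$, a contraction that fixes $e$. On modes with $|z_{\xi'}-z_\xi|>\vartheta$, its symbol has modulus at most $\exp(-n\vartheta^2/8)$. The part of $g$ with $h|\xi'|>L$ has norm at most $C_jL^{m-j}$ for every $j\ge m$. For large $N$, it follows that
$$\|U^*g-e\|\le h^{2m}. \tag{24}$$

*Step 3: a surviving mode forces dissipation.* Put $r_j=QW\psi_j$. Then $\psi_{j+1}=W\psi_j-r_j$ and $\|r_j\|^2=\|\psi_j\|^2-\|\psi_{j+1}\|^2$. For $0\le i\le n$,
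$$\langle g,\psi_{j+i}\rangle=0,\qquad\|W^i\psi_j-\psi_{j+i}\|\le\sum_{l<n}\|r_{j+l}\|.$$
The operator $U$ is a convex combination of these powers $W^i$, so $|\langle g,U\psi_j\rangle|\le C\sum_{l<n}\|r_{j+l}\|$. Using (24) and $\gamma\ge h^{2m}$, we obtain
$$|\langle\hat e,\psi_j\rangle|^2\le\frac{Cn}\gamma\big(\|\psi_j\|^2-\|\psi_{j+n}\|^2\big)+2h^{2m}. \tag{25}$$

*Step 4: the bound at a given time.* Use Lemma B.1, Lemma B.4(a) and Markov's inequality. They give $c_0\in(0,1)$ such that, with probability at least $3/4$, we have $|\langle\hat e,\psi_j\rangle|\ge1/2$ for all $j<k_0:=\lfloor c_0/\gamma\rfloor$.

Suppose that $c_0/k\le\gamma\le c_0/n$, so $n\le k_0\le k$. Apply (25) on the first $\lfloor k_0/n\rfloor\ge c/(n\gamma)$ disjoint blocks of length $n$. Each block dissipates at least $c\gamma/n$. With probability at least $1/2$, we conclude that $1-\|\psi_k\|^2\ge cn^{-2}$. Therefore
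$$\mathbb E\|\psi_k-\hat e\|^2\ge cn^{-4}.$$

Let $C_1$ be a sufficiently large constant. If $k\ge C_1n$ and $N$ is large, the modes just considered include all those with $M\le\lambda_\xi^{-1}\le C_1M$, where $M=\max(1,c_0/\sigma)$. Their total variance is at least $cM^{-\alpha}$. By (5),
$$\mathcal E^k_{\rm det}\ge cn^{-4}\min(1,\sigma)^\alpha.$$
If $k<C_1n$, the same bound follows from Proposition 3.1. Choosing $12\eta<\varepsilon$ proves the stated lower bound.

*Step 5: the time average.* Fix $\xi$ and sum (25) over $j<k$. With probability tending to one,
$$\frac1k\sum_{j<k}|\langle\hat e,\psi_j\rangle|^2\le\frac{Cn^2}{kh^{2m}}+2h^{2m}.$$
The right side tends to zero when $k\ge N^{2m/d+\varepsilon}$. Since $\|\psi_j-\hat e\|\ge|1-\langle\hat e,\psi_j\rangle|$, we get
$$\liminf_{N\to\infty}\frac1k\sum_{j<k}\mathbb E\|\psi_j-\hat e\|^2\ge1.$$
Fatou's lemma in (5) gives the lower bound $\sum_\xi\lambda_\xi=\mathbb E\|u^0\|_{L^2}^2$. $\square$
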